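# The Ergodicity Threshold of the Wang-Swendsen-Kotecký Algorithm on Graphs of Large Girth

Claude

*Autonomous unpublished manuscript*

ABSTRACT: The Wang-Swendsen-Kotecký (WSK) algorithm samples the $k$-colorings of a graph correctly from every starting point only if it is ergodic. For large $k$, Łuczak and Vigoda found $(2k-2)$-regular graphs of girth at least five on which it is not. We prove that, for all sufficiently large $k$, this degree is the exact threshold on graphs of large girth. The algorithm is ergodic on every graph with maximum degree at most $2k-3$ and girth greater than $24k$, while at degree $2k-2$ no girth suffices. For girth at least five and large $k$, we prove ergodicity when the maximum degree is at most $2k-C\sqrt k$, with $C$ an absolute constant. We also prove it for girth at least five and arbitrary maximum degree, provided that every subgraph has average degree at most $(2-\epsilon)k$ and $k$ is large in terms of $\epsilon$.

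Keywords: Markov chain Monte Carlo, coloring, Kempe equivalence, ergodicity, girth

## 1 Introduction

Let $G=(V,E)$ be a graph with $n\ge2$ vertices and maximum degree $\Delta$. All colorings in this paper are proper. Given a coloring and two colors $a,b$, a *Kempe chain* is a component of the subgraph induced by the vertices colored $a$ or $b$. A *Kempe change* exchanges the two colors on one such component. The Wang-Swendsen-Kotecký (WSK) algorithm [15] is the Markov chain on $k$-colorings whose step from $\sigma$ is as follows.

- Pick a uniformly random vertex $v$ and a uniformly random color $b$.
- If $b\ne\sigma(v)$, perform the Kempe change on the chain with colors $\sigma(v),b$ that contains $v$.

The chain is symmetric and aperiodic. It is therefore ergodic, and converges to the uniform distribution from every start, exactly when all $k$-colorings are *Kempe equivalent*, that is, joined by sequences of Kempe changes. Whether this holds is the first question to settle before simulating the zero-temperature antiferromagnetic Potts model (see Sokal [14]).

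The known general criteria need about $\Delta$ colors on regular graphs. Las Vergnas and Meyniel [11] proved ergodicity on $(k-1)$-degenerate graphs, and hence whenever $k>\Delta$. Bonamy, Bousquet, Feghali and Johnson [2] settled the case $k=\Delta$. Bipartite graphs are ergodic for every $k\ge 2$, so one might hope that few colors suffice on graphs without short cycles, whose chromatic number is $O(\Delta/\log\Delta)$. Łuczak and Vigoda [12] refuted this. For large $k$ they constructed $(2k-2)$-regular graphs of girth at least five on which the algorithm is not ergodic. This left the range between $\Delta/2+1$ and $\Delta$ colors.

De Meyer, Legrand-Duchesne, León, Planken and Tamitegama [4] studied this range for *frozen* colorings, in which any two color classes induce a connected graph. They conjectured that about $5\Delta/9$ colors give ergodicity on triangle-free graphs. Hurley and Pirot [7] obtained recoloring results on sparse graphs with far fewer colors, but those concern typical colorings, whereas ergodicity concerns all of them.

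Our first theorem shows that the degree in the Łuczak–Vigoda example is exactly the threshold when the girth is large.

THEOREM 1.1
There is a constant $k_0$ such that the following hold for every $k\ge k_0$.

(a) The WSK algorithm with $k$ colors is ergodic on every graph with maximum degree at most $2k-3$ and girth greater than $24k$. Any two $k$-colorings are joined by $O(kn\log n)$ Kempe changes.

(b) There are $(2k-2)$-regular graphs of arbitrarily large girth on which it is not ergodic.

Part (b) is the construction of [12] with a larger girth, and the new statement is (a). Together with [11], the theorem gives the following for $k\ge k_0$ and $g>24\Delta$. The algorithm is ergodic on all graphs of maximum degree at most $\Delta$ and girth at least $g$ if and only if $k\geq(\Delta+3)/2$. This is a recoloring counterpart of Kostochka's bound $\chi\le\Delta/2+2$ for graphs of large girth [9].

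For girth five, the class considered in [12], we locate the threshold up to $O(\sqrt k)$.

THEOREM 1.2
There are constants $C_0,k_0$ such that, for $k\ge k_0$, the WSK algorithm with $k$ colors is ergodic on every graph with girth at least five and maximum degree at most $2k-C_0\sqrt k$. Any two $k$-colorings are joined by $O(kn\log n)$ Kempe changes.

Łuczak and Vigoda also asked whether the average degree can take the place of the maximum degree. They showed that for rapid mixing it cannot. For ergodicity it can, with the same leading constant.

THEOREM 1.3
For every $\epsilon>0$ there is $k_0(\epsilon)$ such that, for $k\ge k_0(\epsilon)$, the WSK algorithm with $k$ colors is ergodic on every graph of girth at least five all of whose subgraphs have average degree at most $(2-\epsilon)k$.

The criterion of [11] gives this conclusion when all subgraphs have average degree less than $k$. Theorem 1.3 asymptotically doubles that bound, and by Theorem 1.1(b) the constant $2$ is optimal. That such graphs have a $k$-coloring at all is a theorem of Kostochka and Stiebitz [10]. We follow their plan of passing to a subgraph of moderate degree and coloring it from lists. All three positive results are proved for list colorings with lists of size $k$.

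The proofs start from the edge count that rules out frozen colorings (cf. [4, 11]): below degree $2k-2$, some Kempe chains must be trees. At degree $2k-3$ the count guarantees only $n/2$ of them, and they may lie anywhere in the graph. We keep a family of Kempe chains that can be flipped independently of one another, and enlarge it until it covers every vertex. Each enlargement gives up a small random fraction of the family to make room for new members.

## 2 Background

Let each vertex $v$ have a list $L(v)$ of colors. An *$L$-coloring* is a coloring with $\sigma(v)\in L(v)$ for all $v$. As in [3], we allow a Kempe change only if its result is again an $L$-coloring, and we call two $L$-colorings *equivalent* if allowed changes join them. Giving one vertex a color of its list that is absent from its neighborhood is such a change.

We use three published results. The first is due to Johansson [8]; see Molloy [13] for a proof.

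THEOREM 2.1
Triangle-free graphs of maximum degree $\Delta$ have list chromatic number $O(\Delta/\log\Delta)$. □

COROLLARY 2.2
Fix $D,\delta>0$ and let $k$ be large. Let $G$ be triangle-free with maximum degree at most $Dk$, and let $|\Lambda(v)|\ge\delta k$ for all $v$. Then there are two-element subsets of the lists $\Lambda(v)$ such that adjacent vertices receive disjoint subsets.

Proof: Replace each vertex $v$ by two non-adjacent copies, each joined to both copies of every neighbor of $v$. Split $\Lambda(v)$ as evenly as possible between the copies and apply Theorem 2.1. □

The next two results concern a finite family of independent random variables. The first is the local lemma, with its standard estimate for the conditional distribution (see [1] and [6, Theorem 2.1]).

THEOREM 2.3
Let $0<z<1$. Suppose each of a finite family of bad events shares variables with at most $d$ others and has probability at most $z(1-z)^d$. Then the event $\mathcal E$ that none occurs has positive probability. If an event $A$ shares variables with at most $d$ bad events, then $\Pr(A\mid\mathcal E)\le(1-z)^{-d}\Pr(A)$. □

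The second is a case of Finner's inequality [5].

THEOREM 2.4
If $f_1,\dots,f_\ell$ are non-negative functions and each variable affects at most two of them, then $\mathbb E\prod_i f_i\le\prod_i(\mathbb E f_i^2)^{1/2}$. □

## 3 Proofs

For $F\subseteq V$, let $e(F)$ be the number of edges inside $F$ and $\partial(F)$ the number of edges leaving $F$. Put
$$s(F)=\sum_{v\in F}\big(|L(v)|-1\big)-e(F).$$
All three theorems follow from one statement.

PROPOSITION 3.1
For $0<\epsilon\le1/2$ and $D\ge1$ there are $C$ and $k_0$ with the following property. Let $k\ge k_0$, let $G$ have maximum degree at most $Dk$, and let $\epsilon k\le|L(v)|\le k$ for all $v$. Suppose that $s(F)\ge\epsilon\,\partial(F)$ for all $F\subseteq V$, and that one of the following holds:

(i) the girth exceeds $24k$, and $s(F)\ge|F|/2$ for all $F$;

(ii) the girth is at least five, and $s(F)\ge C\sqrt k\,|F|$ for all $F$.

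Then any two $L$-colorings are joined by $O(kn\log n)$ allowed Kempe changes.

Until the proposition is proved we assume its hypotheses, with the constants
$$\alpha=\frac1{20D},\qquad \gamma=\frac{\alpha}{32},\qquad p_0=\frac{\gamma\epsilon^2}4,\qquad r=\Big\lceil\frac8\epsilon\Big\rceil,\qquad \rho=\Big(\frac{p_0}2\Big)^{2r},\qquad C=\frac8\rho .$$
Asymptotic notation refers to $k\to\infty$ with $\epsilon,D$ fixed, and is uniform in $G$. Let $h=8k$ under (i) and $h=1$ under (ii). In both cases $s(F)\ge|F|/2$ and the girth exceeds $3h$. In particular:

(∗) Two disjoint connected vertex sets with at most $3h$ vertices in total are joined by at most one edge.

A *cube* $S$ assigns to each vertex a set $S(v)\subseteq L(v)$ of one or two colors. It also partitions the set $X(S)=\{v:|S(v)|=2\}$ into *blocks*. We require that:

- each block induces a tree with at most $h$ vertices, on which $S$ is constant;
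- $S(u)\cap S(v)=\emptyset$ for every edge $uv$ that does not lie inside a block.

A block has two proper colorings with its two colors, called its *states*. Choosing a state for every block gives an $L$-coloring of $G$, called a *corner* of $S$. Every block is a Kempe chain in every corner, so any two corners are joined by at most $n$ changes. An $L$-coloring is itself a cube without blocks.

Fix a cube $S$. Write $X=X(S)$, $F=V\setminus X$ and $s=s(F)$, and let $\sigma(v)$ be the single color of $v\in F$. A *slot* is a pair $(v,b)$ with $v\in F$ and $b\in L(v)\setminus\{\sigma(v)\}$. We call $b$ the color of the slot.

A *piece* $T$ is a Kempe chain of $\sigma$ in $G[F]$, taken together with its pair of colors $\operatorname{col}(T)$, which is a tree and satisfies $\operatorname{col}(T)\subseteq L(v)$ for all $v\in T$. Its slots are the pairs $(v,b)$ with $v\in T$ and $\operatorname{col}(T)=\{\sigma(v),b\}$. Each slot belongs to at most one piece, so each vertex lies in at most $k$ pieces.

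An *attachment* of $T$ is an edge $xu$ with $x\in T$, $u\in X$ and $S(u)\cap\operatorname{col}(T)\ne\emptyset$. Since $\sigma(x)\notin S(u)$, this intersection is a single color, and an edge is an attachment of at most two pieces. When $F\neq\emptyset$, call a piece *good* if it has at most $r$ attachments and at most $4k|F|/s$ vertices.

Two distinct pieces *conflict* if they share a vertex, or if they are joined by an edge and have a color in common.

LEMMA 3.2
If $F\ne\emptyset$, there are at least $s/2$ good pieces. A piece $T$ conflicts with at most $3Dk|T|$ pieces.

Proof: For each pair of colors $\{a,b\}$ and each Kempe chain $K$ of $G[F]$ with these colors, let $n_K$ count the vertices $v\in K$ with $\{a,b\}\subseteq L(v)$. The integers $n_K-e(K)$ sum to $s$. Each is at most $1$, with equality exactly when $K$ is a piece. So there are at least $s$ pieces.

At most $2\partial(F)/r\le s/4$ pieces have more than $r$ attachments. The sizes of the pieces sum to at most $k|F|$, so at most $s/4$ have more than $4k|F|/s$ vertices. This proves the first claim.

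At most $k|T|$ pieces meet $T$. Any other piece in conflict with $T$ contains a vertex $y\notin T$ adjacent to $T$. Then $\sigma(y)\notin\operatorname{col}(T)$, so that piece has a slot $(y,b)$ with $b\in\operatorname{col}(T)$. There are at most $2Dk|T|$ such slots. □

We modify cubes by a random *experiment* with a parameter $p\in(0,1]$. It consists of the following independent choices.

1. Each block is kept with probability $1-p$, and is *fixed* in each of its two states with probability $p/2$. The vertices of a fixed block retain only their color in that state. This gives a cube $S^*$ whose corners are corners of $S$.
2. Each member of a given family of *proposals* is *selected* with a given probability. A proposal is a set of at most $8k$ slots, having at most two colors among them. We require that each slot lies in at most $k$ proposals, whose selection probabilities sum to at most $C/k$.
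3. Finitely many further coins may be tossed.

Call a color $b$ *free* at $u$ if no neighbor $v$ of $u$ has $b\in S^*(v)$ or has the slot $(v,b)$ in a selected proposal. The next lemma is a coupon-collector estimate of the kind used in [13].

LEMMA 3.3
For fixed $\beta,p\in(0,1]$ there is $\delta>0$ such that the following holds for large $k$ and any experiment with parameter $p$. Let $U\subseteq X$. For $u\in U$ let $Q(u)\subseteq L(u)\setminus S(u)$ consist of at least $\beta k$ colors, none of which appears on a neighbor of $u$ in $F$. Let $\mathcal E$ be the event that every $u\in U$ has at least $\delta k$ free colors in $Q(u)$. Then $\Pr(\mathcal E)>0$, and
$$|\Pr(A\mid\mathcal E)-\Pr(A)|\le k^{-2}$$
for every event $A$ that depends on at most $k^4$ of the choices.

Proof: Fix $u\in U$. For $b\in Q(u)$ let $n_b$ count the neighbors $v$ of $u$ with $b\in S(v)$. These neighbors lie in $X$ and outside the block of $u$. By (∗) they lie in distinct blocks.

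Since $\sum_b n_b\le2Dk$, there are $\ell\ge\beta k/2$ colors $b\in Q(u)$ with $n_b\le4D/\beta$. For such a color let $I_b$ indicate that $b$ is free at $u$. The proposals that contain a slot $(v,b)$ with $v$ adjacent to $u$ have total selection probability at most $DC$. Hence
$$\Pr(I_b=1)\ge\eta:=(p/2)^{4D/\beta}e^{-2DC}.$$
A block or proposal involves at most two colors, so it affects at most two of the $I_b$. By Theorem 2.4,
$$\mathbb E\,e^{-\sum_b I_b}\le\big(1-\eta(1-e^{-2})\big)^{\ell/2}\le e^{-2\eta\ell/5}.$$
Put $\delta=\eta\beta/10$. By Markov's inequality, the bad event that $u$ has fewer than $\delta k$ free colors in $Q(u)$ has probability at most $e^{-\delta k}$.

Each bad event depends on $O(k^3)$ choices, and each choice affects $O(k^2)$ bad events. So any event depending on at most $k^4$ choices shares choices with at most $k^7$ bad events. Apply Theorem 2.3 with $d=k^7$ and $z=k^{-10}$, both to $A$ and to its complement. □

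The next lemma produces new blocks inside $F$. The point is that the yield $\gamma$ does not decrease with $p_0$. Fixing few blocks makes few pieces available, but it reduces the competition among them in the same proportion.

LEMMA 3.4
Let $F\neq\emptyset$. There is an experiment with parameter $p_0$, and a cube $S'$ determined by its outcome, with the following properties.

(A) $S'$ agrees with $S^*$ on $X$. If $v\in F$ and $b\in S'(v)\setminus\{\sigma(v)\}$, then $(v,b)$ lies in a selected proposal.

(B) Some corner of $S'$ is within $n$ Kempe changes of a corner of $S$.

(C) For each $v\in F$, the event $v\in X(S')$ depends on at most $k^4$ choices.

(D) $\mathbb E\,|X(S')\cap F|\ge\gamma s/k$.

Proof: Call a piece $T$ *clear* if $S^*(u)\cap\operatorname{col}(T)=\emptyset$ for each of its attachments $xu$. A clear piece is a Kempe chain of $G$ in every corner of $S^*$. It remains one after other clear pieces that do not conflict with it are flipped.

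*Case 1: at least $s/4$ good pieces have at most $h$ vertices.* Under (i) this case always applies, since $4k|F|/s\le8k$. Let $\mathcal T$ be the family of these pieces.

By (∗), the attachments of a piece $T\in\mathcal T$ end in distinct blocks. The piece is clear exactly when each of these blocks is fixed in one particular state. So it is clear with probability $\rho_T\ge(p_0/2)^r\geq\rho$.

Use the slots of $T$ as a proposal, selected with probability $\alpha/(\rho_Tk|T|)\le C/k$. Call $T$ *active* if it is clear and selected. Then
$$\Pr(T\text{ is active})=\frac{\alpha}{k|T|}.$$
An active piece $T$ *succeeds* if it conflicts with no active piece $T'$ that has $|T'|\ge|T|$. No two successful pieces conflict.

Let $T'\in\mathcal T$ conflict with $T$. Their activity events are independent unless both have an attachment in the same block. The set $T\cup T'$ is connected, so by (∗) these two attachments would be the same edge. This happens for at most $r$ pieces $T'$, and each of them is selected with probability at most $C/k$, independently of the activity of $T$. By Lemma 3.2,
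$$\Pr(T\text{ fails}\mid T\text{ is active})\le3Dk|T|\cdot\frac\alpha{k|T|}+\frac{rC}k\le\frac12 .$$

Obtain $S'$ from $S^*$ by making every successful piece $T$ a block with colors $\operatorname{col}(T)$. These pieces are clear and do not conflict, so $S'$ is a cube. It shares a corner with $S$. Thus (A) and (B) hold. The event in (C) depends on $O(k^3)$ choices. Finally,
$$\mathbb E\,|X(S')\cap F|\ge\sum_{T\in\mathcal T}|T|\cdot\frac{\alpha}{2k|T|}\ge\frac{\alpha s}{8k}\geq\frac{\gamma s}{k}.$$

*Case 2: Case 1 does not apply.* Then (ii) holds, all blocks are single vertices, and at least $s/4$ good pieces have two or more vertices. Each good piece has at most $t:=4\sqrt k/C$ vertices. We will flip some pieces in order to give leaves of other pieces a second color.

In each good piece $T$ with $|T|\geq2$, choose a leaf $x(T)$, and let $y(T)$ be its neighbor in $T$. Put $m=\lfloor\sqrt k\rfloor$, and note that $1\le t\le\rho m\le m/2$. For each vertex $y$, divide the pieces with $y(T)=y$ into *bundles* of exactly $m$ pieces, discarding fewer than $m$. At most $m|F|\le s/8$ pieces are discarded. The remaining family $\mathcal T$ has at least $s/8$ members.

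Consider a bundle with common vertex $y$, and let $b=\sigma(y)$. Its pieces have distinct second colors, so their chosen leaves are distinct. Each such leaf has $b$ in its list, and $y$ is its only neighbor of color $b$ in $F$.

Call an ordered pair $(T,R)$ of distinct pieces of the bundle *usable* if $x(T)$ has no neighbor in $R\setminus\{y\}$. A vertex of $R\setminus\{y\}$ has at most one common neighbor with $y$, because there are no 4-cycles. So each $R$ is the second member of at least $m-t\ge m/2$ usable pairs. In total there are at least $ms/16$ usable pairs.

For $R\in\mathcal T$, form a proposal from the slots of $R$ and the slots $(x(T),b)$ with $T$ in the bundle of $R$. Select it with probability $\pi=\alpha/(kt)$, and in that event say that $R$ is selected. The colors of this proposal lie in $\operatorname{col}(R)$. Each slot is in at most $m+1$ proposals, and $(m+1)\pi\le C/k$, as required.

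Call a usable pair $(T,R)$ *clear* if $R$ is clear and no neighbor $u\in X$ of $x(T)$ has $b\in S^*(u)$. This constrains at most $2r$ vertices of $X$, all of them ends of attachments of $R$ or $T$. The constraints are consistent. Indeed, an end of an attachment of $R$ must be fixed to its color outside $\operatorname{col}(R)$, and that color is not $b$. Any other constrained vertex need only avoid $b$. So the pair is clear with probability at least $\rho$.

Give each usable pair its own coin. Call the pair *active* if it is clear, $R$ is selected, and the coin shows heads. Since $\rho\pi\ge\alpha/(km)$, we can bias the coins so that every usable pair is active with probability exactly
$$q=\frac\alpha{km}.$$
Write $x=x(T)$. Another usable pair $(T',R')$ is a *rival* of $(T,R)$ if $x(T')=x$, or if $x(T')$ is adjacent to $x$ and $\sigma(y(T'))=b$. An active pair $(T,R)$ *succeeds* if both of the following hold:

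1. no selected piece other than $R$ conflicts with $R$, contains $x$, or has a slot $(v,b)$ with $v$ adjacent to $x$;
2. no rival is active.

Condition on $(T,R)$ being active. The first requirement concerns at most $3Dkt+k+Dk\le5Dkt$ pieces, so it fails with probability at most $5D\alpha$. There are at most $(k+Dk)m\le2Dkm$ rivals. Those whose activity shares no choice with that of $(T,R)$ contribute at most $2Dkmq=2D\alpha$ to the failure probability.

We count the remaining rivals $(T',R')$. None has $R'=R$. If one did, $x(T')$ and $x$ would be distinct neighbors of $y$, and these are non-adjacent. So such a rival constrains one of the at most $2r$ vertices $u\in X$ constrained by $(T,R)$. For a given $u$ there are two possibilities.

- The piece $R'$ has an attachment at $u$. There are at most $2Dk$ such pieces. Given $R'$, the piece $T'$ is determined by $x(T')$. Either $x(T')=x$, or $\sigma(y(R'))=b\ne\sigma(x)$ and $x(T')$ is the unique common neighbor of $x$ and $y(R')$. This gives at most $4Dk$ rivals.
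- The vertex $u$ is adjacent to $x(T')$ and $\sigma(y(T'))\in S(u)$. Then $x(T')$ is $x$ or the unique common neighbor of $x$ and $u$. This gives at most four pieces $T'$, and so at most $4m$ rivals.

There are thus $O(k)$ remaining rivals. Each is active with conditional probability at most $\pi$, since $R'$ must be selected. Together they contribute $O(1/t)=o(1)$. An active pair therefore fails with probability at most $7D\alpha+o(1)\le1/2$.

Starting from $S^*$, flip each piece $R$ that is the second member of at least one successful pair. These pieces are clear and do not conflict, so the flips are Kempe changes in every corner and the result is a cube. Then, for every successful pair $(T,R)$, make $x=x(T)$ a block with colors $\{\sigma(x),b\}$, where $b=\sigma(y(T))$. Call the result $S'$.

We check that $S'$ is a cube. The vertex $x$ is not in $R$, since $\sigma(x)\notin\operatorname{col}(R)$. By the first requirement it lies in no other flipped piece. Its neighbor $y$ has lost the color $b$. No other neighbor in $F$ has gained $b$, by usability and the first requirement. No neighbor $u\in X$ has $b\in S^*(u)$, since the pair is clear. By the second requirement, different successful pairs have different vertices $x$, and adjacent ones receive different second colors.

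Properties (A) and (B) follow from the construction. A vertex is the leaf of at most $km$ usable pairs, and the success of each depends on $O(k^{3/2})$ choices, which gives (C). Finally,
$$\mathbb E\,|X(S')\cap F|\ge\frac{ms}{16}\cdot\frac q2=\frac{\gamma s}k .\qquad\square$$

Proof of Proposition 3.1: We first enlarge a cube $S$ with $F\ne\emptyset$. Let $W$ be the set of vertices of $X$ with at least $\epsilon k/2$ neighbors in $F$, and let $U=X\setminus W$. Then
$$|W|\le\frac{2\partial(F)}{\epsilon k}\le\frac{2s}{\epsilon^2k}.$$
Run the experiment of Lemma 3.4, and let $W^*$ be the set of vertices of $W$ in fixed blocks. Then $\mathbb E|W^*|=p_0|W|\le\gamma s/(2k)$.

For $u\in U$, let $Q(u)$ consist of the colors of $L(u)\setminus S(u)$ that appear on no neighbor of $u$ in $F$. Then $|Q(u)|\ge\epsilon k/3$. Let $\mathcal E$ be the event given by Lemma 3.3. By (C), (D) and $|F|\le2s$,
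$$\mathbb E\big(|X(S')\cap F|-|W^*|\ \big|\ \mathcal E\big)\ge\frac{\gamma s}{2k}-\frac{|F|+|W|}{k^2}\ge\frac{\gamma s}{4k}.$$
Fix an outcome in $\mathcal E$ for which the difference is at least $\gamma s/(4k)$.

Let $U^*$ be the set of vertices of $U$ in fixed blocks. By (A), each $u\in U^*$ has at least $\delta k$ list colors that belong to $S'(v)$ for no neighbor $v$. Apply Corollary 2.2 to $G[U^*]$ with these lists. Make each $u\in U^*$ a block with the two colors it receives. This gives a cube $S''$.

From a corner of $S'$ we reach a corner of $S''$ by recoloring the vertices of $U^*$ one at a time. Each step is proper, because the new color differs from both the old and the new colors of all neighbors. So any corner of $S$ is within $3n$ changes of a corner of $S''$. The only vertices of $X$ missing from $X(S'')$ are those of $W^*$. Hence
$$|X(S'')|\ge|X|+\frac{\gamma s}{4k}\ge|X|+\frac{\gamma|F|}{8k}.$$
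Each such round multiplies the number of vertices outside blocks by at most $1-\gamma/(8k)$. Starting from any $L$-coloring, after $O(k\log n)$ rounds we reach a cube whose blocks cover $V$.

It remains to join two such cubes $S_1$ and $S_2$. Apply Lemma 3.3 to $S_1$ with $p=1$, no proposals, $U=V$ and $Q(u)=L(u)\setminus S_1(u)$. We obtain a corner $\tau_1$ of $S_1$ and sets $\Lambda_1(u)\subseteq L(u)$ of at least $\delta_1k$ colors, none used by $\tau_1$ on a neighbor of $u$.

Apply the lemma in the same way to $S_2$, now with $Q(u)=\Lambda_1(u)\setminus S_2(u)$. We obtain a corner $\tau_2$ of $S_2$ and sets $\Lambda_2(u)\subseteq\Lambda_1(u)$ of at least $\delta_2k$ colors, none used by $\tau_2$ on a neighbor of $u$. Here $\delta_1,\delta_2>0$ depend only on $\epsilon$ and $D$.

By Theorem 2.1 there is a $\Lambda_2$-coloring $\tau$. Both $\tau_1$ and $\tau_2$ can be turned into $\tau$ one vertex at a time. □

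In the remaining proofs all lists have size $k$. Ordinary colorings are the case $L(v)=[k]$. Since $2e(F)+\partial(F)\le\Delta|F|$, we have
$$s(F)\ge\Big(k-1-\frac\Delta2\Big)|F|+\frac{\partial(F)}2.\tag{1}$$

Proof of Theorem 1.1: If $\Delta\le2k-3$, then (1) gives $s(F)\ge(|F|+\partial(F))/2$. Part (a) follows from Proposition 3.1(i) with $\epsilon=1/2$ and $D=2$. Colorings exist by Theorem 2.1.

For (b) we adapt the switching argument of [12]. Fix $g$ and let $N$ be large in terms of $k$ and $g$. Consider graphs whose vertex set is a disjoint union of independent sets $V_1,\dots,V_k$ of size $N$, any two of which induce a cycle of length $2N$. These graphs are $(2k-2)$-regular. Choose one of largest girth $\ell$ and, subject to that, with the fewest $\ell$-cycles.

Suppose that $\ell<g$. Let $uw$ be an edge of an $\ell$-cycle, with $u\in V_i$ and $w\in V_j$. Orient the cycle on $V_i\cup V_j$ so that this edge goes from $u$ to $w$. Among the $N$ edges directed from $V_j$ to $V_i$, some edge $w'u'$ has both ends at distance at least $g$ from $\{u,w\}$. Replace $uw$ and $w'u'$ by $uw'$ and $wu'$. The set $V_i\cup V_j$ still induces a single cycle.

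A cycle through a new edge has one of two forms. It may contain an old path from $\{u,w\}$ to $\{u',w'\}$, and then its length exceeds $g$. Otherwise it consists of both new edges, a $u$–$w$ path and a $u'$–$w'$ path, and then its length is at least $2\ell$. We have destroyed an $\ell$-cycle and created no cycle of length at most $\ell$, a contradiction. So the girth is at least $g$.

Color $V_i$ with color $i$. Every Kempe change exchanges two whole classes, so every reachable coloring uses all $k$ colors. For large $k$, Theorem 2.1 gives a coloring with fewer colors. □

Proof of Theorem 1.2: Let $C$ be the constant of Proposition 3.1 for $\epsilon=1/2$ and $D=2$, and put $C_0=2C+2$. Then (1) gives $s(F)\ge C\sqrt k\,|F|+\partial(F)/2$, and case (ii) of the proposition applies. □

Proof of Theorem 1.3: We may assume $\epsilon<1$. Put $\lambda=\epsilon/2$ and $D=4/\lambda$, so that $e(F)\le(1-\lambda)k|F|$ for all $F\subseteq V$. We show by induction on $|V|$ that $L$-colorings exist and are all equivalent. The graph with no vertices is trivial.

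Let $H$ initially be the set of vertices of degree greater than $Dk$. It has at most $\lambda|V|/2$ members. Write $e(F,H)$ for the number of edges between $F$ and $H$. As long as some $F\subseteq V\setminus H$ satisfies
$$e(F)+e(F,H)>(1-\lambda/2)k|F|,$$
add $F$ to $H$. If this ended with $H=V$, then $G$ would have at least $(1-\lambda/2)^2k|V|>(1-\lambda)k|V|$ edges. So it ends with $U=V\setminus H$ non-empty.

For an $L$-coloring $\varphi$ of $G[H]$ and $v\in U$, let $L_\varphi(v)$ be $L(v)$ without the colors of the neighbors of $v$ in $H$. The graph $G[U]$ has maximum degree at most $Dk$. For every $F\subseteq U$ and large $k$,
$$\sum_{v\in F}\big(|L_\varphi(v)|-1\big)-e(F)\ \ge\ (k-1)|F|-e(F)-e(F,H)\ \ge\ \frac{\lambda k}3|F| .$$
In particular $|L_\varphi(v)|\ge\lambda k/3$. At most $Dk|F|$ edges leave $F$, so Proposition 3.1(ii) applies to $G[U]$ and $L_\varphi$, with $\lambda/(3D)$ in place of $\epsilon$.

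A Kempe change of $G[U]$ allowed by $L_\varphi$ is also a Kempe change of $G$, because neither of its colors appears on a neighbor of the chain in $H$. Hence all extensions of $\varphi$ to $G$ are equivalent. Moreover, by Theorem 2.1, for any two colors $a,b$ some extension uses neither of them on $U$.

Suppose that $\varphi'$ arises from $\varphi$ by a Kempe change in $G[H]$ with colors $a,b$. In an extension of $\varphi$ that avoids $a$ and $b$ on $U$, the same set is a Kempe chain of $G$. So the extensions of $\varphi$ are equivalent to those of $\varphi'$. By induction, $L$-colorings of $G[H]$ exist and are all equivalent. The same therefore holds for $G$. □

Remark. Girth of order $k$ is used only through (∗), which lets long trees serve as blocks. We do not know whether Theorem 1.1(a) holds for girth five, or for every $k\geq3$. For girth at least five and large $k$, our results place the least maximum degree at which ergodicity can fail between $2k-C_0\sqrt k$ and $2k-2$. They concern ergodicity and the length of recoloring sequences, and do not assert rapid mixing.

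## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[2] M. Bonamy, N. Bousquet, C. Feghali, and M. Johnson. On a conjecture of Mohar concerning Kempe equivalence of regular graphs. *J. Combin. Theory Ser. B*, 135:179–199, 2019.

[3] D. W. Cranston and R. Mahmoud. Kempe equivalent list colorings. *Combinatorica*, 44, 2024.

[4] L. De Meyer, C. Legrand-Duchesne, J. León, T. Planken, and Y. Tamitegama. A recolouring version of a conjecture of Reed. arXiv:2502.10147, 2025.

[5] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20:1893–1901, 1992.

[6] B. Haeupler, B. Saha, and A. Srinivasan. New constructive aspects of the Lovász local lemma. *J. ACM*, 58(6), 2011. arXiv:1001.1231.

[7] E. Hurley and F. Pirot. Uniformly random colourings of sparse graphs. arXiv:2303.15367, 2023.

[8] A. Johansson. Asymptotic choice number for triangle free graphs. DIMACS technical report, 1996.

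[9] A. V. Kostochka. Degree, girth and chromatic number. In *Combinatorics*, Colloq. Math. Soc. János Bolyai 18, pages 679–696, 1978.

[10] A. V. Kostochka and M. Stiebitz. On the number of edges in colour-critical graphs and hypergraphs. *Combinatorica*, 20:521–530, 2000.

[11] M. Las Vergnas and H. Meyniel. Kempe classes and the Hadwiger conjecture. *J. Combin. Theory Ser. B*, 31:95–104, 1981.

[12] T. Łuczak and E. Vigoda. Torpid mixing of the Wang-Swendsen-Kotecký algorithm for sampling colorings. *J. Discrete Algorithms*, 3:92–100, 2005.

[13] M. Molloy. The list chromatic number of graphs with small clique number. *J. Combin. Theory Ser. B*, 134:264–284, 2019.

[14] A. D. Sokal. A personal list of unsolved problems concerning lattice gases and antiferromagnetic Potts models. arXiv:cond-mat/0004231, 2000.

[15] J. S. Wang, R. H. Swendsen, and R. Kotecký. Antiferromagnetic Potts models. *Phys. Rev. Lett.*, 63:109–112, 1989.
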